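\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\NC}{\mathsf{NC}^1}
\newcommand{\TC}{\mathsf{TC}^0}

\title{Inductive Bias of Deep ReLU Convolutional Networks:\\ Weight Norm Is Circuit Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which functions are favored when the $\ell_2$ norm of the weights is minimized in a deep convolutional network with ReLU activations. The \emph{induced regularizer} of a classification task is the least squared weight norm of a network that solves it with unit margin. For dilated networks with a fixed kernel size, $C$ channels, and unrestricted depth and padding, we prove the following. (a) For every task on $n$ pixels, the induced regularizer equals the depth of the shallowest Boolean circuit for the task, up to constant factors and an additive $\log n$. With a learned positional embedding this holds for every $C\ge1$, so one channel is as good as any number. (b) Without the embedding, the characterization still holds for unbounded $C$, but bounded $C$ can be exponentially more costly. (c) Minimum norm interpolation learns a Boolean function from polynomially many samples, under every distribution, exactly when the function has formulas of polynomial size. (d) Convolutional networks have a superpolynomial advantage in sample size over fully connected networks of every depth, on some task with many outputs, if and only if $\TC\ne\NC$.
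\end{abstract}

\section{Introduction}

An overparametrized network can fit its training data in many ways, and weight decay chooses among them by the $\ell_2$ norm of the weights. For homogeneous networks, gradient descent on separable data approaches stationary points of the same minimum norm problem (Lyu and Li, 2020). For an architecture $\Phi$ with weights $\theta$ and a labeling $f$ of a set $X$ by signs, the resulting preference is described by the \emph{induced regularizer}
\[
\R_\Phi(f)=\inf_\theta\ \|\theta\|^2\quad\text{s.t.}\quad f(x)\,\Phi(\theta;x)\ge1\ \text{ for all }x\in X .
\]

Jagadeesan, Razenshteyn and Gunasekar (2022) computed the corresponding cost of a linear predictor in two layer linear convolutional networks. For single channel inputs it is a norm given by a semidefinite program, and it does not depend on the number of channels in the network. They saw the same independence in experiments with ReLU activations, and left the effects of depth and nonlinearity open.

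This leads to our question: \emph{Which functions are cheap for a deep nonlinear convolutional network, and does the answer depend on its width?}

\subsection{Our contribution}

We study ReLU networks built from dilated convolutions with kernel size $K$ and $C$ channels, with a learned positional embedding. The depth and the amount of padding are optimized together with the weights. The induced regularizer of these networks turns out to measure parallel computation time.

\begin{theorem}[Informal]\label{thm:informal}
Fix $K\ge2$. For every classification task on $n$ pixels and every $C\ge1$, the induced regularizer equals the Boolean circuit depth of the task, up to constant factors and an additive $\log n$.
\end{theorem}

No smoothness, locality or distributional assumption is made. The constants do not depend on $C$, so to this accuracy the width independence of linear networks survives both depth and nonlinearity.

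\paragraph{Proof technique.} A single filter can evaluate all gates on one level of a formula, so a circuit of depth $t$ costs $O(t+\log n)$. The converse is harder. A network of cost $B$ can have order $B$ layers of unlimited width, each working with order $B$ bits of precision, and simulating the layers one after another takes depth quadratic in $B$. We obtain linear depth by overlapping the layers in time. Multilevel sampling arranges that long sums involve only coarse approximations, which are available early. Signed digit arithmetic then passes on each digit as soon as it is known. The resulting statement (Lemma~\ref{lem:compile}) applies to all layered ReLU networks.

\paragraph{Extension to networks without positional embedding.} The characterization remains true without the embedding if one layer may be wide. It fails by an exponential amount if all layers are narrow (Theorem~\ref{thm:plain}).

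\paragraph{Consequences for learning.} For each individual Boolean function, the sample complexity of minimum norm interpolation is polynomially equivalent to its formula size (Theorem~\ref{thm:learn}). We then give an explicit task that convolutional networks learn from polynomially many samples, and that fully connected networks do not learn at any depth unless $\TC=\NC$. We also show that no such separation is possible without this assumption (Theorem~\ref{thm:fc}).

\subsection{Related Work}

Induced regularizers of linear convolutional networks were studied by Gunasekar et al.\ (2018), Yun et al.\ (2021), Dai et al.\ (2021) and Jagadeesan et al.\ (2022). For fully connected ReLU networks with two layers they were computed by Savarese et al.\ (2019) and Ongie et al.\ (2020). For deeper networks, the literature describes the associated function spaces through recursive definitions, representer theorems and structural properties (E and Wojtowytsch, 2020; Ongie and Parhi, 2026; Nakhleh and Nowak, 2026). Another line of work fixes the function, lets the depth tend to infinity, and bounds the cost per layer by notions of rank (Jacot, 2023; Wen and Jacot, 2024).

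Simulations of constant depth networks by threshold circuits go back at least to Maass (1997), and Vardi and Shamir (2020) used them to identify barriers to depth separation. Parkinson et al.\ (2024) separated the sample complexities of weight decay at depths two and three. We borrow their strategy of comparing the cost of the target with the cost of memorizing the sample. The work closest in spirit to ours is Jacot (2025), which we discuss in Section~\ref{sec:compare}.

The statistical separations between convolutional and fully connected networks that we know of are polynomial in the dimension (Li et al., 2021; Wang and Wu, 2023; Lahoti et al., 2024). Malach and Shalev-Shwartz (2021) prove a computational separation for gradient descent. Zhang et al.\ (2020) found experimentally that the two architectures behave differently on image-to-image tasks.

Our tools have several sources. We use the path norm (Neyshabur et al., 2015) and the reading of normalized weights as sampling probabilities (Barron and Klusowski, 2018). Multilevel Monte Carlo is due to Heinrich (2001) and Giles (2008); see Syed and Wang (2023) for nested expectations. Signed digit and online arithmetic are due to Avizienis (1961) and Trivedi and Ercegovac (1977). The fact that a bounded product of Frobenius norms forces a bottleneck in a deep network was exploited by Golowich et al.\ (2018).

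\subsection{Notation}

We write $[n]=\{0,\dots,n-1\}$ and $\sigma(u)=\max(u,0)$. Logarithms are binary, and $\|\cdot\|$ is the Euclidean norm of the entries of an array. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

A \emph{circuit} has constants, NOT gates, and AND and OR gates of fan-in two. Its output bits $1$ and $0$ stand for the labels $+1$ and $-1$. The class $\NC$ consists of the function families with circuits of depth $O(\log n)$, or equivalently with formulas of polynomial size (Spira, 1971). The class $\TC$ consists of those computed in constant depth and polynomial size by threshold gates with polynomially bounded integer weights. Both classes are nonuniform. It is known that $\TC\subseteq\NC$, and the inclusion is conjectured to be strict.

\subsection{Multi-channel ReLU convolutional network}

An input is an image $x\in[0,1]^n$ with $n\ge2$. It is placed on a cyclic canvas of size $D=2^m>n$, by setting $h_0[p]=x[p]$ for $p<n$ and $h_0[p]=-1$ otherwise. (This is zero padding if pixel values are shifted to $[1,2]$.) A network of depth $L$ computes, for $\ell\in[L]$,
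\begin{equation}\label{eq:net}
h_{\ell+1}[p,c']=\sigma\Big(\sum_{k\in[K]}\sum_{c}U_\ell[k,c,c']\;h_\ell\big[p+k\,2^{\ell\bmod m},\,c\big]+\beta_\ell[c']\Big),
\end{equation}
with positions taken modulo $D$. The dilations cycle through $1,2,4,\dots,D/2$, as in WaveNet (van den Oord et al., 2016). Hidden layers have at most $C$ channels, and $C=\infty$ allows any finite number.

The last layer has one channel and omits $\sigma$. The network has $q\le n$ outputs $\Phi_r(x)=h_L[rD/Q]$, $r\in[q]$, where $Q$ is the least power of two with $Q\ge q$. Binary classification is the case $q=1$.

The bias $\beta_0$ of the first layer may also depend on $p$, which makes it a learned positional embedding (Gehring et al., 2017). We call a network \emph{plain} if $\beta_0$ does not depend on $p$. The \emph{cost} of a network is $\sum_\ell\|U_\ell\|^2$.

\section{Induced regularizer in the function space}

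A \emph{task} is a map $f:X\to\{\pm1\}^q$ on an arbitrary set $X\subseteq[0,1]^n$, such as a training set. A network \emph{fits} $f$ if $f_r(x)\Phi_r(x)\ge1$ for all $x\in X$ and $r\in[q]$. We define
\[
\R_{K,C}(f)=\inf\Big\{\sum_\ell\|U_\ell\|^2:\ \text{the network \eqref{eq:net} fits }f\Big\},
\]
where the infimum is over $m$, $L$, the weights and the biases. This quantity is nonincreasing in $K$ and $C$. We write $\R^{\rm plain}_{K,C}$ for the infimum over plain networks.

Two elementary lemmas relate the cost to multiplicative quantities. The first is standard, and also holds for fully connected networks.

\begin{lemma}\label{lem:balance}
Let a network of depth $L$ have cost $B$ and $P=\prod_\ell\|U_\ell\|>0$. Then $LP^{2/L}\le B$, and the network can be rescaled to have cost $LP^{2/L}$ without changing its outputs.
\end{lemma}
\begin{proof}
The inequality is AM--GM. For the second claim, multiply $U_\ell$ by $s_\ell=P^{1/L}/\|U_\ell\|$ and $\beta_\ell$ by $s_0\cdots s_\ell$, and use the homogeneity of $\sigma$.
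\end{proof}

In a layered ReLU network with edge weights $w_{vu}$, define the \emph{path norm} of a unit $v$ by $a_v=\sum_u|w_{vu}|a_u$, starting from $1$ at pixels and $0$ at padding. The value of $v$ is $a_v$-Lipschitz in $\|\cdot\|_\infty$, whatever the biases.

\begin{lemma}\label{lem:path}
If the network \eqref{eq:net} has cost at most $B$, the path norm $a$ of each output satisfies $2^La\le e^{2KB}$.
\end{lemma}
\begin{proof}
Let $A_\ell[c]$ be the largest path norm in channel $c$ of $h_\ell$. By Cauchy--Schwarz, $\|A_{\ell+1}\|\le\sqrt K\,\|U_\ell\|\,\|A_\ell\|$, and $\|A_0\|=1$. By AM--GM, $2^La\le(4KB/L)^{L/2}\le e^{2KB}$.
\end{proof}

\section{Main technical tool: circuit formulation of induced regularizer}

Circuits read real inputs to finite precision. For $b\ge1$, a \emph{$b$-bit approximation} of $x$ is a point $z\in(2^{-b}\mathbb Z\cap[0,1])^n$, written in binary, with $\|z-x\|_\infty\le2^{-b}$.

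\begin{definition}[Circuit depth of a task]
We set $\T(f)=\log n+\min(b+t)$, where the minimum is over all $b$ and $t$ such that some circuit of depth $t$ outputs $f(x)$ on every $b$-bit approximation of every $x\in X$. If there is no such circuit, $\T(f)=\infty$.
\end{definition}

For binary images $b=2$ suffices, and $\T(f)$ is the usual circuit depth of $f$ plus $\log n+O(1)$. On such tasks it ranges from order $\log n$ to order $n$.

\subsection{Tightness of the circuit formulation}

\begin{theorem}\label{thm:main}
For every task $f$, every $K\ge2$ and every $1\le C\le\infty$,
\[
\R_{K,C}(f)=O\big(\T(f)\big)\qquad\text{and}\qquad \T(f)=O\big(K\,\R_{K,C}(f)+\log n\big).
\]
The first bound is attained with one channel, kernel size two, $m=O(\T(f))$ and $L=3m+1$.
\end{theorem}

\paragraph{Proof sketch.} For the first bound, we rewrite the circuit as a complete binary tree in which every gate is $\sigma(u-v)$. One cycle of dilations copies the image across the canvas. The embedding selects a pixel and a threshold for each leaf. The filter $(1,-1)$ then evaluates one level of the tree per layer. The second bound combines Lemma~\ref{lem:path} with the following lemma.

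\begin{lemma}\label{lem:compile}
Let $\Phi:[0,1]^n\to\mathbb R$ be computed by a layered ReLU network of depth $L$, with arbitrary widths and biases, and with path norm at most $a$, where $a\ge\frac12$. Put $b=\lceil\log(8a)\rceil$. For every $\lambda\in\mathbb R$ there is a circuit of depth
\[
O\big(L+\log(2a)+\log n\big)
\]
which, given any $b$-bit approximation of $x$, outputs $1$ if $\Phi(x)\ge\lambda+\frac14$ and outputs $0$ if $\Phi(x)\le\lambda-\frac14$.
\end{lemma}

What matters is that $L$ and $\log(2a)$ are added, where a layer-by-layer simulation would multiply them. Lemma~\ref{lem:compile} is proved in Appendix~\ref{app:compile} and Theorem~\ref{thm:main} in Appendix~\ref{app:main}.

\begin{remark}
The proof of Lemma~\ref{lem:path} does not use which $K$ positions a filter reads. The second bound of Theorem~\ref{thm:main} therefore holds for arbitrary dilations and strides, in any spatial dimension, and with position dependent biases in every layer. The first bound remains true if the biases and the embedding are included in the cost (Appendix~\ref{app:upper}).
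\end{remark}

\subsection{Implications of Theorem~\ref{thm:main}}

\subsubsection{Independence of the number of channels}

\begin{corollary}
For every task and all $C\ge1$, $\ \R_{K,\infty}(f)\le\R_{K,C}(f)=O(K\,\R_{K,\infty}(f)+\log n)$.
\end{corollary}

The additive term matters only for tasks that ignore almost all pixels. Suppose that some label $f_r$ is not determined by any set of at most $\sqrt n$ pixels. A network of cost $B$ that fits $f$ then has $K^L>\sqrt n$. Since $f_r$ is not constant, that output has path norm at least $2$, and Lemma~\ref{lem:path} gives $L\le3KB$. Hence $B>\log n/(6K\log K)$, and
\[
\R_{K,C}(f)=\Theta_K\big(\T(f)\big)\qquad\text{uniformly in }C .
\]

\subsubsection{The functions of logarithmic cost}

For fixed $K$, a family of Boolean functions has induced regularizer $O(\log n)$ if and only if it lies in $\NC$. A canvas of polynomial size suffices for these families. In particular, a superlogarithmic lower bound on the induced regularizer of an explicit function is equivalent to a superpolynomial lower bound on its formula size.

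\subsubsection{Connection to previous work}\label{sec:compare}

\paragraph{Comparison to Jagadeesan et al.\ (2022).} Their theorem is an exact identity for two linear layers, and their hypothesis concerns two layer networks trained by gradient descent. Theorem~\ref{thm:main} covers nonlinear networks of unrestricted depth, but it holds only up to constants and concerns global minimizers. In both settings, a one channel network keeps most of its information in a single position dependent vector: the linear readout there, and the embedding here.

\paragraph{Comparison to Jacot (2025).} That paper relates a weighted $\ell_1$ norm on the parameters of residual networks to circuit \emph{size}, through nearly matching bounds in a regime of slow approximation rates. The idea that norm minimization searches for a simple circuit is taken from there. Our result is about ordinary weight decay in convolutional networks, applies to every task, and identifies a different resource, circuit \emph{depth}.

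\section{Networks without positional embedding}

\begin{theorem}\label{thm:plain}
Let $K\ge2$.
\begin{enumerate}
\item[(a)] Both bounds of Theorem~\ref{thm:main} hold for $\R^{\rm plain}_{K,\infty}$. The first is attained by a network in which all layers but one have at most three channels.
\item[(b)] For fixed $K$ and finite $C$, there are tasks on binary images with $\T(f)=O(\log n)$ and $\R^{\rm plain}_{K,C}(f)=\Omega_{K,C}(n^{1/3})$.
\end{enumerate}
\end{theorem}

Thus extra channels are needed only to store the description of the circuit. In part (a), the network computes each position from the border of the image and looks up the embedding in its one wide layer. The proof is in Appendix~\ref{app:plain}.

\section{Learning by minimizing the weight norm}

In this section $f:\{0,1\}^n\to\{\pm1\}^q$. Given a labeled sample, the \emph{minimum norm rule} may return any network that fits it with cost within $1$ of the infimum. The error of a network under a distribution $\mu$ is
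\[
\operatorname{err}_\mu(\Phi)=\max_{r\in[q]}\ \Pr_{x\sim\mu}\big[f_r(x)\Phi_r(x)\le\tfrac12\big].
\]
Let $N(f)$ be the least $N\ge1$ such that for every $\mu$, with probability at least $\frac12$ over $N$ independent examples, every network that the rule may return has error at most $\frac1{100}$. Our lower bounds use only that one returned network is accurate, so they do not depend on how ties are broken.

\subsection{Sample complexity of each function}

\begin{theorem}\label{thm:learn}
Fix $K\ge2$. For networks with any $1\le C\le\infty$, and for plain networks with $C=\infty$, every $f$ satisfies
\[
\log\big(n\,N(f)\big)=\Theta_K\big(\T(f)\big).
\]
In particular, a family is learned from polynomially many samples if and only if it is in $\NC$.
\end{theorem}

The proof of the upper bound applies to any fitting network of cost $O(\T(f))$. A polynomial time algorithm that finds networks within a constant factor of the minimum cost would therefore learn Boolean formulas, which is impossible if RSA is secure (Kearns and Valiant, 1994). Under that assumption, the semidefinite program of the linear case has no efficient counterpart here.

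\subsection{Convolutional versus fully connected networks}

Define $N^{\rm fc}_L(f)$ in the same way for fully connected ReLU networks of depth $L\ge2$, with unlimited width and unpenalized biases. Define $N^{\rm fc}(f)$ for the rule that also minimizes the cost over $L\ge2$.

Encode each of the $60$ elements of the alternating group $A_5$ by six bits, reading unused codes as the identity. For $n=q=6k$, the \emph{scan task} maps a word $(g_0,\dots,g_{k-1})$ to its suffix products $(g_ig_{i+1}\cdots g_{k-1})_{i\in[k]}$. Balanced product trees give it circuit depth $O(\log n)$, so the convolutional rule learns it from polynomially many samples.

\begin{theorem}\label{thm:fc}
\begin{enumerate}
\item[(a)] For the scan task, $N^{\rm fc}=2^{\Omega(\sqrt n)}$.
\item[(b)] If $\TC\ne\NC$, then for the scan task $\min_{L\ge2}N^{\rm fc}_L$ is not bounded by any polynomial in $n$.
\item[(c)] If $\TC=\NC$, then every family with polynomial $N$ has polynomial $N^{\rm fc}_L$ for some constant $L$.
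\end{enumerate}
Parts (a) and (b) hold already for the uniform distribution on words.
\end{theorem}

With polynomially many samples, memorization is cheap enough that a deep fully connected interpolant must have a bottleneck too narrow to carry the answer. A shallow one is a $\TC$ circuit. The proofs for this section are in Appendix~\ref{app:learn}.

\section{Discussion}

For deep ReLU convolutional networks, weight decay is a preference for short parallel computations. Weight sharing explains this: a layer pays once for an operation, however many positions perform it.

The result has limits. A constant factor in the regularizer is a polynomial factor in the sample size, so Theorem~\ref{thm:main} does not see finer effects such as frequency bias. The construction uses dilations, and a canvas whose size is polynomial in $n$ and the formula size. We make no claim about the solutions reached by gradient descent. Natural next questions are the regularizer on a canvas of size $O(n)$, its sharp dependence on $K$, and a version of Theorem~\ref{thm:fc}(b) with a single output.

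\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
L. Adleman. Two theorems on random polynomial time. FOCS, 1978.

A. Avizienis. Signed-digit number representations for fast parallel arithmetic. IRE Trans. Electronic Computers, 1961.

D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\NC$. JCSS, 1989.

A. Barron and J. Klusowski. Approximation and estimation for high-dimensional deep learning networks. Preprint, 2018.

P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation, 1998.

Z. Dai, M. Karzand and N. Srebro. Representation costs of linear neural networks: analysis and design. NeurIPS, 2021.

W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623, 2020.

J. Gehring et al. Convolutional sequence to sequence learning. ICML, 2017.

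M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.

N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.

S. Gunasekar, J. Lee, D. Soudry and N. Srebro. Implicit bias of gradient descent on linear convolutional networks. NeurIPS, 2018.

S. Heinrich. Multilevel Monte Carlo methods. Large-Scale Scientific Computing, 2001.

A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. ICLR, 2023.

A. Jacot. Deep learning as a convex paradigm of computation: minimizing circuit size with ResNets. Preprint, 2025.

M. Jagadeesan, I. Razenshteyn and S. Gunasekar. Inductive bias of multi-channel linear convolutional networks with bounded weight norm. COLT, 2022. arXiv:2102.12238.

M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. JACM, 1994.

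J. Kilian. Founding cryptography on oblivious transfer. STOC, 1988.

A. Lahoti et al. Role of locality and weight sharing in image-based tasks. ICLR, 2024.

M. Ledoux and M. Talagrand. Probability in Banach Spaces. Springer, 1991.

Z. Li, Y. Zhang and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? ICLR, 2021.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

W. Maass. Bounds for the computational power and learning complexity of analog neural nets. SIAM J. Computing, 1997.

E. Malach and S. Shalev-Shwartz. Computational separation between convolutional and fully-connected networks. ICLR, 2021.

J. Nakhleh and R. Nowak. Deep neural variation spaces. arXiv:2607.05546, 2026.

B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.

G. Ongie and R. Parhi. Representation costs in data science. arXiv:2606.14954, 2026.

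G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. ICLR, 2020.

A. van den Oord et al. WaveNet: a generative model for raw audio. Preprint, 2016.

S. Parkinson, G. Ongie, R. Willett, O. Shamir and N. Srebro. Depth separation in norm-bounded infinite-width neural networks. COLT, 2024.

P. Savarese, I. Evron, D. Soudry and N. Srebro. How do infinite width bounded norm networks look in function space? COLT, 2019.

P. Spira. On time-hardware complexity tradeoffs for Boolean functions. Hawaii Int. Conf. System Sciences, 1971.

Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML, 2023.

K. Trivedi and M. Ercegovac. On-line algorithms for division and multiplication. IEEE Trans. Computers, 1977.

L. Valiant. Short monotone formulae for the majority function. J. Algorithms, 1984.

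G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. NeurIPS, 2020.

Z. Wang and L. Wu. Theoretical analysis of the inductive biases in deep convolutional networks. NeurIPS, 2023.

H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.

Y. Wen and A. Jacot. Which frequencies do CNNs need? Emergent bottleneck structure in feature learning. arXiv:2402.08010, 2024.

C. Yun, S. Krishnan and H. Mobahi. A unifying view on implicit bias in training linear neural networks. ICLR, 2021.

C. Zhang et al. Identity crisis: memorization and generalization under extreme overparameterization. ICLR, 2020.
\par}

\appendix

\section{Proof of Lemma~\ref{lem:compile}: from networks to circuits}\label{app:compile}

The proof has four steps. We write the network as a nested expectation, approximate it by a random formula of fan-in two, evaluate that formula digit by digit, and remove the randomness. The last step uses a standard consequence of Hoeffding's inequality and a union bound.

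\begin{fact}[Adleman, 1978]\label{fact:maj}
If a random circuit is correct with probability at least $\frac34$ on each of $S$ inputs, then the majority of some $O(\log(2S))$ of its realizations is correct on all of them.
\end{fact}

The majority of $j$ bits is one threshold gate. It is also computed by a formula of depth $O(\log j)$ with only AND and OR gates (Valiant, 1984).

\subsection{Normal form}

Units with $a_v=0$ are constant, and we absorb them into biases. If the output is such a unit, there is nothing to prove. For every other unit $v$, with value $h_v$, let
\[
g_v(x)=\frac{h_v(x)-h_v(0)}{a_v}\in[-1,1],\qquad \pi_v(u)=\frac{|w_{vu}|a_u}{a_v},\qquad s_{vu}=\operatorname{sign}(w_{vu}).
\]
Then $\pi_v$ is a probability distribution on the preceding layer. At pixels $g_v$ is a coordinate of $x$, and at other units
\begin{equation}\label{eq:normal}
g_v=\varphi_v\big(\mathbb E_{u\sim\pi_v}[s_{vu}g_u]\big),\qquad \varphi_v(y)=\sigma(y+\alpha_v)-\sigma(\alpha_v).
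\end{equation}
For a hidden unit, $\alpha_v$ is its preactivation at $x=0$ divided by $a_v$. The expectation lies in $[-1,1]$, so clamping $\alpha_v$ to $[-1,1]$ preserves \eqref{eq:normal}, and we do so. The linear output unit satisfies \eqref{eq:normal} with $\alpha_v=1$. Each $\varphi_v$ is nondecreasing and $1$-Lipschitz, and $\varphi_v(0)=0$.

\subsection{Reducing the fan-in to two}

A \emph{real formula} is a tree whose leaves are pixels or constants in $[-1,1]$, and whose gates are $u+u'$, $-u$, $u/2$ and $\sigma(u)$.

\begin{lemma}\label{lem:mlmc}
For each unit $v$ in layer $\ell$ and each integer $k\ge0$, there is a random real formula $G_{v,k}$ of height at most $6\ell+7k$ such that, for every $x$,
\[
\big(\mathbb E\,|G_{v,k}(x)-g_v(x)|^2\big)^{1/2}\le5^\ell\,2^{-k}.
\]
\end{lemma}
\begin{proof}
We use induction on $\ell$. For $\ell=0$, take the pixel itself. For $\ell\ge1$, put $G_{u,-1}=0$. For $0\le i\le k$, let $Y_i$ be the average of $8^{k-i}$ independent copies of
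\[
s_{vu}\,(G_{u,i}-G_{u,i-1}),\qquad u\sim\pi_v .
\]
Each copy uses a fresh $u$ and fresh formulas, so the $Y_i$ are independent. Define
\[
Y=\big(\cdots((Y_0+Y_1)+Y_2)+\cdots\big)+Y_k,\qquad G_{v,k}=\varphi_v(Y).
\]

\emph{Height.} A signed difference takes two levels. The average $Y_i$ takes $3(k-i)$ levels of additions and as many halvings. It then passes through at most $k-i+1$ additions, and $\varphi_v$ takes three more levels. The height is therefore at most
\[
\max_{0\le i\le k}\ \big[6(\ell-1)+7i\big]+2+6(k-i)+(k-i+1)+3=6\ell+7k .
\]

\emph{Error.} Fix $x$ and let $E=5^{\ell-1}$. The root mean square error of $G_{u,i}$ is at most $E2^{-i}$. This includes $i=-1$, because $|g_u|\le1$. Each copy in $Y_i$ thus has second moment at most $9E^24^{-i}$, and
\[
\operatorname{Var}Y\le\sum_{i=0}^k9E^24^{-i}8^{-(k-i)}\le18E^24^{-k}.
\]
The means telescope, so $\mathbb EY=\sum_u\pi_v(u)s_{vu}\,\mathbb EG_{u,k}$. This is within $E2^{-k}$ of the expectation in \eqref{eq:normal}. The mean square error of $Y$ is at most $19E^24^{-k}\le(5^\ell2^{-k})^2$, and applying $\varphi_v$ does not increase it.
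\end{proof}

\subsection{Evaluating a formula digit by digit}

\begin{lemma}\label{lem:digits}
Let $G$ be a real formula of height $t$, and let $J\ge0$ be an integer. For every $b$, there is a circuit of depth $O(t+J+1)$ that outputs the sign of $G(z)$ for every $b$-bit input $z$ with $|G(z)|\ge2^{-J}$.
\end{lemma}
\begin{proof}
Multiply all leaves by $2^{-t}$. By homogeneity the root now has value $2^{-t}G(z)$, and every node $v$ has a value $y_v\in[-1,1]$. Set $Z_0(v)=0$, and for $j\ge1$ define the integer
\[
Z_j(v)=\begin{cases}
\lfloor2^jy_v\rfloor& v\text{ is a leaf},\\
-Z_j(u)& v=-u,\\
\sigma(Z_j(u))& v=\sigma(u),\\
Z_{j-1}(u)& v=u/2,\\
\big\lfloor\frac14\big(Z_{j+2}(u)+Z_{j+2}(u')\big)+\frac12\big\rfloor& v=u+u'.
\end{cases}
\]
By induction on the height, $|Z_j(v)-2^jy_v|\le1$ for all $j\ge0$. At an addition gate, for example, the error is at most $\frac14+\frac14+\frac12$. The digit $d_j(v)=Z_j(v)-2Z_{j-1}(v)$ therefore lies in $\{-3,\dots,3\}$, and it is determined by the residues of $Z_{j-1}(v)$ and $Z_j(v)$ modulo $8$.

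Let the \emph{state} $S_j(v)$ consist of the residue of $Z_j(v)$ modulo $8$ and the value of $Z_j(v)$ clamped to $[-3,3]$. It occupies six bits. We claim that at a gate $v$ and for $j\ge1$, it is a function of $S_{j-1}(v)$ and of the states $S_{j-1},\dots,S_{j+2}$ of the children.

Consider the residue first. The claim is immediate for negation and halving. For $\sigma(u)$, the clamped value gives the sign of $Z_j(u)$. For addition, substituting $Z_{j+2}=4Z_j+2d_{j+1}+d_{j+2}$ shows that $Z_j(v)-Z_j(u)-Z_j(u')$ is a function of four digits of the children. At a leaf, the residue is a constant or consists of three binary digits of a pixel.

The new residue and $S_{j-1}(v)$ determine $d_j(v)$. They also determine the new clamped value. Indeed, either $Z_{j-1}(v)$ is known exactly, or $|Z_{j-1}(v)|\ge3$. In the second case $Z_j(v)$ has the same sign and absolute value at least $3$. This update applies at leaves as well.

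Assign to $S_j(v)$ the time $3\operatorname{height}(v)+j$. Each state is a function of boundedly many input bits and states of strictly earlier time, so it is computed in depth proportional to its time. At the root, take $j=t+J+1$. Then $Z_j$ is within $1$ of $2^{J+1}G(z)$, so its clamped value has the required sign.
\end{proof}

\subsection{Concluding Lemma~\ref{lem:compile}}

Let $v$ be the output unit, and write $\Phi-\lambda=a_v(g_v-\lambda')$. If $|\lambda'|>1$, the sign of $\Phi-\lambda$ never changes, and a constant circuit works. Assume $|\lambda'|\le1$.

Suppose that $|\Phi(x)-\lambda|\ge\frac14$ and that $z$ is a $b$-bit approximation of $x$. Then $|\Phi(z)-\Phi(x)|\le\frac18$. Hence $g_v(z)-\lambda'$ has the sign of $\Phi(x)-\lambda$ and absolute value at least $1/(8a)$.

Take $k=\lceil\log(32a\,5^L)\rceil$ in Lemma~\ref{lem:mlmc}. By Chebyshev's inequality, with probability at least $\frac34$ the formula $G_{v,k}-\lambda'$ has the correct sign at $z$ and absolute value at least $1/(16a)$. Lemma~\ref{lem:digits}, with $J=\lceil\log(16a)\rceil$, turns it into a random circuit of depth $O(L+\log(2a))$. There are $(2^b+1)^n$ possible inputs $z$, so Fact~\ref{fact:maj} removes the randomness at an additional depth of $O(\log(nb))$. \qed

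\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Lower bound on the regularizer}\label{app:lower}

Consider a network of cost at most $B$, and let $a$ be the largest path norm of an output. If $a<\frac12$, each output varies by less than $\frac12$, so constant circuits satisfy the conclusion of Lemma~\ref{lem:compile}. Otherwise Lemma~\ref{lem:path} gives $L+\log(2a)\le3KB+1$.

In both cases, for every output and every $\lambda$, the conclusion of Lemma~\ref{lem:compile} holds with a common precision $b$, and with precision and depth $O(KB+\log n)$. If the network fits $f$, the choice $\lambda=0$ gives $\T(f)=O(KB+\log n)$.

\subsection{Formulas with one kind of gate}

Suppose that $\T(f)$ is finite. Fix a circuit and a precision $b$ that attain it, and let $\eta=2^{-b}/(2n+1)$. A \emph{test} $(i,\theta)$, with $|\theta|\le1$, is a leaf whose value is $0$ if $x[i]\le\theta$, is $1$ if $x[i]\ge\theta+\eta$, and is an arbitrary number in $[0,1]$ otherwise. The constants $0$ and $1$ are the tests $(0,1)$ and $(0,-\eta)$. Write $u\ominus v=\sigma(u-v)$.

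\begin{lemma}\label{lem:tree}
There is an integer $t\ge b$ with $t=O(\T(f))$ and the following property. For each $r\in[q]$, some complete binary tree of height $t$, with gates $\ominus$ and tests as leaves, evaluates to $(1+f_r(x))/2$ for every $x\in X$.
\end{lemma}
\begin{proof}
We implement the Boolean gates by
\[
\neg v=1\ominus v,\qquad u\wedge v=u\ominus(1\ominus v),\qquad u\vee v=1\ominus((1\ominus u)\ominus v).
\]
All values stay in $[0,1]$. On that interval $u\wedge v=\sigma(u+v-1)$ and $u\vee v=\min(1,u+v)$, so these two gates are nondecreasing in both arguments.

For $s\in[2n+1]$ and $j\in[2^b]$, let $\theta_{s,j}=j2^{-b}+s\eta$. The open intervals $(\theta_{s,j},\theta_{s,j}+\eta)$ are disjoint. Call $s$ \emph{good} for $x$ if no pixel lies in an interval with first index $s$. At least $n+1$ values of $s$ are good.

For good $s$, the tests $(i,\theta_{s,j})$ are Boolean and nonincreasing in $j$. If exactly $J_i$ of them equal $1$, then $|x[i]-J_i2^{-b}|\le2^{-b}$. Each possible value of $J_i$ is recognized from at most two consecutive tests, so each binary digit of $J_i$ has a formula of depth $O(b)$ in the tests. Feed these digits to the circuit for $f_r$, unfolded into a formula. This gives a formula $F_s$ that is correct whenever $s$ is good.

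Now combine $F_0,\dots,F_{2n}$ by Valiant's monotone formula for majority. Replacing every occurrence of every $F_s$ with $s$ not good by $0$ gives the correct label. So does replacing all of them by $1$. By monotonicity, the actual value is also the correct label. Finally, replace leaves $u$ by $u\ominus0$ until all the trees are complete and have the same height $t\ge b$.
\end{proof}

\subsection{Upper bound on the regularizer}\label{app:upper}

Let $\nu=\lceil\log n\rceil$ and $m=\nu+t+\log Q$, so that $m=O(\T(f))$. Write each position as
\[
p=i+2^\nu j+2^{\nu+t}r,\qquad i\in[2^\nu],\quad j\in[2^t],\quad r\in[Q].
\]
If $r<q$ and leaf $j$ of tree $r$ is a test $(i,\theta)$ with this same $i$, put $\theta_p=\theta$. Put $\theta_p=1$ at all other positions.

We use one channel and filters of length two. A \emph{sweep} is a block of $m$ layers with dilations $2^0,\dots,2^{m-1}$. Unless specified, a layer has filter $(1,0)$ and bias $0$, and so leaves a nonnegative signal unchanged.

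\paragraph{Sweep 1: copying the image.} Use the filter $(1,\frac12)$ at dilations $2^\nu,\dots,2^{m-1}$. With $(Sh)[p]=h[p+1]$, these layers act on nonnegative signals as
\[
A=\prod_{d=\nu}^{m-1}\big(I+\tfrac12S^{2^d}\big).
\]
By a Neumann series, $A$ is invertible and $\|A^{-1}\|_{\infty\to\infty}\le2^m$.

Let $\bar x$ be $x$ extended by zeros. The subset sums of $2^\nu,\dots,2^{m-1}$ run once through the multiples of $2^\nu$ modulo $D$. Exactly one of them moves $p$ into $[2^\nu]$. Hence $(A\bar x)[p]=\gamma_p\,\bar x[i]$, where $\gamma_p\in[2^{-m},1]$ does not depend on $x$. Put
\[
e=2^m\mathbf 1-A^{-1}(\gamma_p\theta_p)_p\ \in[0,2^{m+1}]^D .
\]
The vector $h_0-\bar x$ does not depend on $x$, so we can choose the embedding to make $h_1=\bar x+e\ge0$. After the sweep, position $p$ holds $\gamma_p(\bar x[i]-\theta_p)+M$, where $M=2^m(3/2)^{m-\nu}$.

\paragraph{Sweep 2: computing the tests.} In the first layer, use the filter $(-2^m/\eta,0)$ and the bias $1+2^mM/\eta$. In the second, use the filter $(-1,0)$ and the bias $1$. Since $\sigma(1-\sigma(1-y))$ is $y$ clamped to $[0,1]$, position $p$ now holds the clamped value of $2^m\gamma_p(\bar x[i]-\theta_p)/\eta$. As $2^m\gamma_p\ge1$, this is a valid value of the test assigned to $p$. It is $0$ wherever $\theta_p=1$.

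\paragraph{Sweep 3: evaluating the trees.} Use the filter $(1,1)$ at dilations $2^0,\dots,2^{\nu-1}$. Position $2^\nu j+2^{\nu+t}r$ receives the sum over $i\in[2^\nu]$, which is the value of leaf $j$ of tree $r$.

Next use the filter $(1,-1)$ at dilations $2^\nu,\dots,2^{\nu+t-1}$. At dilation $2^d$, each multiple $p$ of $2^{d+1}$ receives $h[p]\ominus h[p+2^d]$, which evaluates one level of every tree. The root of tree $r$ ends at position $2^{\nu+t}r=rD/Q$. A final layer with filter $(2,0)$ and bias $-1$ outputs $f_r(x)$.

\paragraph{Cost.} The depth is $L=3m+1$. One filter has norm $2^m/\eta=2^{O(m)}$, and all others have norm in $[1,2]$. So $P=2^{O(m)}$, and Lemma~\ref{lem:balance} gives cost $O(m)=O(\T(f))$. This proves Theorem~\ref{thm:main}. \qed

\medskip
If biases are penalized too, observe that they are $2^{O(m)}$ after the rescaling, because $s_0\cdots s_\ell\le P$. Multiply the first filter and all hidden biases by $2^{-J}$, and insert $J$ layers with filter $(2,0)$ before the last layer. For a suitable $J=O(m)$, the hidden biases and the embedding have total squared norm at most $1$, and the cost is still $O(m)$.

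\section{Proof of Theorem~\ref{thm:plain}: plain networks}\label{app:plain}

\paragraph{Part (a).} The lower bound on the regularizer is inherited from Theorem~\ref{thm:main}. For the upper bound, we produce $\bar x+e$ in three preliminary sweeps and then run the network of Appendix~\ref{app:upper} with zero embedding. Layers that are not mentioned copy their input.

In the first sweep, the first layer computes the three channels $\sigma(h_0[p])=\bar x[p]$, $\sigma(-h_0[p])$ and $\sigma(-h_0[p+1])$. The next layer keeps $\bar x$ and computes
\[
s[p]=\sigma\big(\sigma(-h_0[p+1])-\sigma(-h_0[p])\big),
\]
which is the indicator of $p=n-1$.

The second sweep keeps $\bar x$ and starts from a channel $\tau=0$. At dilation $2^d$ it makes the simultaneous updates
\[
s[p]\leftarrow s[p]+s[p+2^d],\qquad \tau[p]\leftarrow2\tau[p]+2\tau[p+2^d]+s[p+2^d].
\]
By induction on $d$, after this layer $s$ is the indicator of the positions $n-1-j$ with $j\in[2^{d+1}]$. At such a position $\tau$ is the $(d+1)$-bit reversal of $j$, and elsewhere it is zero. At the end of the sweep, $\tau$ is a bijection from the canvas to $[D]$.

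In the third sweep, one layer computes $\bar x$ and the channels $\sigma(\tau-j)$ for $j\in[D]$. By piecewise linear interpolation, $e$ is an affine combination of these channels with coefficients of size at most $2^{m+2}$. The next layer outputs $\bar x+e$.

In total there are $6m+1$ layers. Three have norm $2^{O(m)}$ and the rest have norm $O(1)$, so Lemma~\ref{lem:balance} gives cost $O(m)$.

\paragraph{Part (b).} Let $q=1$, and let $X$ consist of the $n$ standard basis vectors. Each labeling of $X$ is an OR of pixels, so it has $\T=O(\log n)$. Suppose that all $2^n-2$ nonconstant labelings can be fit at cost at most $B$, where $B\ge1$. By Lemma~\ref{lem:path}, these networks have $L\le3KB$. Once $m\ge L+\log(2Kn)$, the receptive field of the output does not wrap around, and the computed function no longer depends on $m$. So only $O_K(B(B+\log n))$ pairs $(L,m)$ need to be considered.

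Fix one pair. There are $W=O_{K,C}(L)$ parameters, and the output depends on at most $H=CK^{L+1}$ units. We count labelings as in Bartlett et al.\ (1998). By the bound of Warren (1968), $M$ polynomials of degree at most $L$ in $W$ variables have at most $O(ML)^W$ sign patterns. Once the signs in the earlier layers are fixed, the at most $nH$ preactivations of the next layer on $X$ are such polynomials in the parameters. Hence at most $O(nHL)^{WL}$ labelings occur.

Taking logarithms gives $n=O_{K,C}(B^2(B+\log n))$, so $B=\Omega_{K,C}(n^{1/3})$. \qed

\section{Proofs of Theorems~\ref{thm:learn} and~\ref{thm:fc}: learning}\label{app:learn}

\subsection{Proof of Theorem~\ref{thm:learn}}\label{app:occam}

\paragraph{Upper bound.} By Theorems~\ref{thm:main} and~\ref{thm:plain}(a), every returned network has cost $O(\T(f))$. For each output $r$, apply Appendix~\ref{app:lower} with $\lambda=\frac34$ and with $\lambda=-\frac34$, feeding in $z=x$. This gives two circuits of depth $t=O(K\T(f))$. Both agree with $f_r$ on the sample, and at least one of them errs at any $x$ with $f_r(x)\Phi_r(x)\le\frac12$.

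Only $2^{O(2^t\log n)}$ functions have depth at most $t$. Take a union bound over these functions and over $r$. For some $N=O(2^t\log n)$, with probability at least $\frac12$, every such function that agrees with an $f_r$ on the sample differs from it with probability at most $\frac1{200}$. So $\log(nN(f))=O(K\T(f))$.

\paragraph{Lower bound.} Let $N=N(f)$. Any sample of size $N$ is labeled correctly by an OR of at most $N$ conjunctions for each output, in depth $O(\log(nN))$. Hence every returned network has cost $O(\log(nN))$.

Fix $r$. For each $\mu$, some returned network has error at most $\frac1{100}$. Appendix~\ref{app:lower} with $\lambda=0$ then gives a circuit of depth $O(K\log(nN))$ that differs from $f_r$ with $\mu$-probability at most $\frac1{100}$. By the minimax theorem, some distribution over such circuits errs with probability at most $\frac1{100}$ at every $x$. Fact~\ref{fact:maj} gives $\T(f)=O(K\log(nN))$. \qed

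\subsection{Proof of Theorem~\ref{thm:fc}}

For parts (a) and (b), let $\mu$ be uniform on the $60^k$ words. Suppose that, from $N$ examples of the scan task, the rule returns a fully connected network $\Phi$ of depth $L$ with $\operatorname{err}_\mu(\Phi)\le\frac1{100}$. Let $B$ be its cost and $P$ the product of its layer norms.

\paragraph{Step 1. The cost of memorization.} Let $x_0,x_1,\dots$ be the distinct sample points. On binary images, $u_i(x)=\sigma(1-\|x-x_i\|_1)$ is a single unit with weights $\pm1$, and it is the indicator of $x=x_i$. At depth two, output $\sum_if(x_i)u_i$.

At larger depths, form the scalar $\tau=\sum_ii\,u_i$ and pass it through layers of width one. Let the last hidden layer consist of the units $\sigma(\tau-j)$ for $j\in[N]$, and interpolate the labels with output coefficients of size at most $4$.

At every depth, the product of the layer norms is at most $\sqrt{Nn}\cdot N^2\cdot4\sqrt{Nq}=4nN^3=:P_0$. By Lemma~\ref{lem:balance}, $B\le LP_0^{2/L}+1$, and therefore
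\begin{equation}\label{eq:P}
P\le(B/L)^{L/2}\le P_0(1+1/L)^{L/2}\le2P_0 .
\end{equation}

\paragraph{Step 2. The bottleneck.} We first show that at least $2^k$ Euclidean balls of radius $\frac12$ are needed to cover the image of $\Phi$. Call a block of six outputs \emph{wrong} at $x$ if one of them has $f_r(x)\Phi_r(x)\le\frac12$. Each block is wrong with probability at most $0.06$. By Markov's inequality, at least half of the words have at most $0.12k$ wrong blocks.

The center of a ball containing $\Phi(x)$ has the correct signs on every block that is not wrong at $x$. The scan is a bijection on words, so one ball accounts for at most $2^k60^{0.12k}$ of these words. The number of balls is thus at least $\frac12(60^{0.88}/2)^k\ge2^k$. In particular, $P>0$.

For an upper bound, write $\Phi=P\Psi$, where all layers of $\Psi$ have norm one. We use the following case of Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18). For an absolute constant $c$ and every $\delta>0$, a matrix of Frobenius norm one maps a ball of radius $\rho$ into a union of at most $2^{c/\delta^2}$ balls of radius $\delta\rho$.

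Adding biases and applying $\sigma$ maps a ball into a ball of the same radius, and so does any whole layer of $\Psi$. The cube lies in a ball of radius $\sqrt n$. Apply Sudakov's inequality to each of the first $j$ layers, with $\delta^j=1/(2P\sqrt n)$. Comparing the two bounds gives
\begin{equation}\label{eq:neck}
k\le c\,j\,(2P\sqrt n)^{2/j}\qquad\text{for all }1\le j\le L .
\end{equation}

\paragraph{Part (a).} When the depth is free, Step 1 at depth $\lceil\log P_0\rceil$ gives $B=O(\log(nN))$. Take $j=L\ge2$ in \eqref{eq:neck} and use $LP^{2/L}\le B$. This gives $k\le2cB\sqrt n$, so $\log(nN)=\Omega(\sqrt n)$.

\paragraph{Part (b).} Suppose that $N$ is polynomially bounded, with $L$ depending arbitrarily on $n$. By \eqref{eq:P}, $P$ is polynomially bounded too. Take $j=\min(L,\lceil\log n\rceil)$ in \eqref{eq:neck}. The inequality forces $j=O(1)$, so $L=O(1)$ for all large $n$. The path norm of each output is at most $a=2P_0\sqrt n$.

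We now simulate an output by a threshold circuit. In \eqref{eq:normal}, recursively replace each expectation by an average of $M=\lceil(16La)^2\rceil$ independent samples, and round each value down to a multiple of $1/M$. All values remain in $[-1,1]$, and each layer adds at most $2/\sqrt M$ to the root mean square error. The resulting estimate of $\Phi_r(x)$ is thus within $\frac14$ with probability at least $\frac34$.

Encode each value $G$ in unary by the bits $\mathbf 1[G\ge i/M]$, $-M<i\le M$. Since $\varphi_v$ is nondecreasing, each such bit is a threshold function of the bits of the children, with polynomially bounded integer weights. The tree has $O(M^L)$ nodes, which is polynomial in $n$. By Fact~\ref{fact:maj}, a $\TC$ circuit computes the sign of $\Phi_r(x)$ wherever $|\Phi_r(x)|>\frac12$. Applied to the first block, this computes $g_0\cdots g_{k-1}$ for at least $94\%$ of the words.

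To handle all words, we randomize as in Kilian (1988). Choose $\rho_0,\dots,\rho_k\in A_5$ independently and uniformly, and replace $g_i$ by $\rho_i^{-1}g_i\rho_{i+1}$. The new word is uniform, and its product is $\rho_0^{-1}(g_0\cdots g_{k-1})\rho_k$. By Fact~\ref{fact:maj} again, iterated multiplication in $A_5$ is in $\TC$. This problem is complete for $\NC$ under constant depth, polynomial size reductions (Barrington, 1989). Hence $\TC=\NC$, which proves (b).

\paragraph{Part (c).} If $N(f)$ is polynomial, then $(x,r)\mapsto f_r(x)$ is in $\NC$ by Theorem~\ref{thm:learn}, and so in $\TC$ by assumption. On integers, $\mathbf 1[y\ge0]=\sigma(y+1)-\sigma(y)$. Thus $f$ is fit by a fully connected network of some constant depth $L$ and polynomial cost.

Every network returned at that depth then has polynomial cost and polynomial path norm. Lemma~\ref{lem:compile} supplies circuits of depth $O(\log n)$, and the union bound of Appendix~\ref{app:occam} shows that $N^{\rm fc}_L(f)$ is polynomial. \qed

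\end{document}
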